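\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\Tr{{\rm Tr}}
\def\diag{{\rm diag}}
\def\wh{\widehat}
\def\bJ{{\bf J}}
\def\bA{{\bf A}}
\def\bB{{\bf B}}
\def\bC{{\bf C}}
\def\bD{{\bf D}}
\def\cP{{\mathcal P}}
\def\cG{{\mathcal G}}
\def\cF{{\mathcal F}}
\def\RH{{\mathcal{RH}}}
\def\Ec{E_{\rm coh}}
\def\Es{E_{\rm sep}}

\begin{document}
\begin{frontmatter}

\title{\bf An entanglement-assisted separation principle for coherent quantum LQG control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the separation principle can be restored in coherent quantum Linear Quadratic Gaussian control by taking the quantum part of the controller out of the loop. A separated controller consists of an autonomous stable source of entangled fields, a continuous Bell measurement, a Kalman filter and the classical state-feedback gain. For a physically realizable plant of order $n$ which satisfies the usual regularity conditions, the infimum cost over sources of order $N$ lies between the infima over coherent controllers of orders $N+n$ and $N$, with additional noise channels allowed. Thus coherent feedback never outperforms separated feedback of the same quantum order. It can be worse by an arbitrarily large factor, already for $N=n=2$. We also characterize the coherent controllers which a source with finite squeezing reproduces exactly. When the order is unrestricted, a source and a filter which are optimal for each other are globally optimal, and an alternation of Riccati equations with finite semidefinite programs converges to the infimum cost from any initial source.
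\end{abstract}

\end{frontmatter}

\section{Introduction}

A coherent quantum controller receives the output field of a quantum plant without measuring it. Such controllers can outperform the standard measurement-based schemes \cite{NJP,HM,JNSJ} and perform tasks which those schemes cannot \cite{Y}. The usual explanation is that measurement destroys quantum information.

This advantage comes with the physical realizability constraints \cite{JNP}, which deprive the Coherent Quantum Linear Quadratic Gaussian (CQLQG) problem \cite{NJP} of its classical structure. Vladimirov and Petersen \cite{VP} derived the stationarity equations for this problem. They found only a \emph{quasi-separation}: the two gain matrices of the controller satisfy separate linear equations, but the coefficients of both depend on the whole closed loop. They also outlined a local Newton-like scheme, whose iterates can lose stability. Gradient and homotopy methods followed \cite{SVP,VPh}. In \cite{VPl}, the observer structure of the classical solution is imposed as an additional constraint, since it is not implied by optimality.

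The present paper establishes a full separation principle. We consider controllers in which an autonomous \emph{source} emits two entangled fields. One is measured jointly with the plant output. The other is displaced by a classical signal and sent to the plant. Nothing is fed back to the source. For a given source, the best linear classical law is a Kalman filter followed by the ordinary state-feedback gain. Let $\Es(N)$ and $\Ec(N)$ be the infimum costs over sources and over coherent controllers of order $N$. For a regular physically realizable plant of order $n$, and with additional noise channels allowed, we prove that
$$
  \Ec(N+n)\leqslant \Es(N)\leqslant \Ec(N).
$$
Hence the CQLQG problem of unrestricted order amounts to preparing, in open loop, the field state which minimizes a Kalman filtering error. Examples show that $\Ec(n)/\Es(n)$ can be arbitrarily large, and that the entanglement of the source is indispensable. We also prove that a stabilizing coherent controller is reproduced exactly, with finite squeezing, if and only if its noise has no zeros on the imaginary axis.

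The separated form leads to a global theory. Optimality with respect to the source and the filter individually turns out to imply optimality among coherent controllers of all orders. This yields an iterative scheme whose iterates are all stabilizing and whose cost converges to the global infimum. The order grows along the iterations, so the scheme does not solve the CQLQG problem at a fixed order.

The underlying idea is that of teleportation \cite{BK}. A memoryless Gaussian channel can be simulated by a Bell measurement and a displacement, given an entangled state \cite{GC}. Finitely squeezed states suffice for phase-insensitive one-mode channels other than the identity \cite{LMGA,TDR}, and for multimode channels with nonsingular noise \cite{GA}. Our exact reproduction theorem is a dynamic counterpart of these results. Continuous Bell measurements were developed in \cite{HVAH}, where light is teleported into an oscillator by feedback on that oscillator. Entangled probe fields were used in measurement-based LQG control in \cite{YM}, and separation for a fixed measurement is well known \cite{EB,BH}. What has to be added for coherent control is a causal and stable source of the right order, including the case of an unstable controller, together with the converse construction and the global optimality theory.

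The paper proceeds as follows. Sections~\ref{sec:PR} and \ref{sec:problem} recall physical realizability and the CQLQG problem. Section~\ref{sec:source} introduces separated controllers, and Section~\ref{sec:sep} proves the separation principle. Section~\ref{sec:exact} treats exact reproduction. Section~\ref{sec:gaps} contains the examples. Sections~\ref{sec:global} and \ref{sec:scheme} give the condition for global optimality and the iterative scheme. The appendices contain lemmas on realization and approximation.

\section{Physical realizability}\label{sec:PR}

A vacuum noise is a vector $W$ of self-adjoint quantum Wiener processes with Ito table $\rd W\rd W^{\rT}=(I+iJ)\rd t$, where $J$ is real, antisymmetric and orthogonal. An orthogonal change of basis brings $J$ to the canonical form $I\otimes\bJ$, with $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The letter $J$ without a subscript denotes this matrix for whichever noise is under discussion. The normalization $I+iJ/2$ of \cite{VP} leads to the same matrix constraints and costs.

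Every Hermitian matrix $\Omega\succcurlyeq0$ has a factorization
\begin{equation}\label{fact}
  \Omega=\beta(I+iJ)\beta^{\rT},\qquad \beta\ \text{real}.
\end{equation}
Indeed, if $\Omega=\Gamma\Gamma^*$, take $\beta=[{\rm Re}\,\Gamma\ \ {\rm Im}\,\Gamma]$ and $J=\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$.

A linear system with real matrices $(\alpha,\beta,\gamma,\delta)$ and input commutation matrix $J$ is \emph{physically realizable} (PR) if
\begin{equation}\label{PR}
  \alpha\Theta+\Theta\alpha^{\rT}+\beta J\beta^{\rT}=0,\qquad
  \Theta\gamma^{\rT}+\beta J\delta^{\rT}=0
\end{equation}
for a real antisymmetric $\Theta$, the commutation matrix of its state variables. A singular $\Theta$ means that some of these variables are classical \cite{JNP}.

We write $\RH_\infty$ for the stable proper real rational matrices and $\RH_2$ for the strictly proper ones. The Frobenius and ${\mathcal H}_2$-norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a real rational $G$, we put $G^*(s):=G(-s)^{\rT}$. Inequalities between such functions are understood at $s=i\lambda$, $\lambda\in\mathbb R$.

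\section{Coherent quantum LQG control problem}\label{sec:problem}

As in \cite{VP}, the plant has even order $n$ and is governed by
\begin{equation}\label{plant}
  \rd x=Ax\,\rd t+B_1\rd w+B_2\rd\eta,\qquad \rd y=Cx\,\rd t+D\rd w .
\end{equation}
The vacuum noise $w$ and the control field $\eta$ have dimensions $m_1$, $m_2$ and canonical commutation matrices $J_1$, $J_2$. The output $y$ has dimension $p$ and commutation matrix $J_y:=DJ_1D^{\rT}$. With $\zeta$ the drift of $\eta$, the cost is the steady-state expectation
\begin{equation}\label{cost}
  E:={\bf E}\big((C_0x+D_0\zeta)^{\rT}(C_0x+D_0\zeta)\big).
\end{equation}
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The matrix $J_y$ is nonsingular, and the plant is PR: for a real antisymmetric $\Theta_x$,
$$
 A\Theta_x+\Theta_xA^{\rT}+B_1J_1B_1^{\rT}+B_2J_2B_2^{\rT}=0,\qquad
 \Theta_xC^{\rT}+B_1J_1D^{\rT}=0 .
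$$
\item[(A2)] The pair $(A,B_2)$ is stabilizable, $(C,A)$ is detectable, and $D_0$ has full column rank. For all real $\lambda$, the matrix
$\left[\begin{smallmatrix}A-i\lambda I&B_2\\C_0&D_0\end{smallmatrix}\right]$
has full column rank and
$\left[\begin{smallmatrix}A-i\lambda I&B_1\\C&D\end{smallmatrix}\right]$
has full row rank.
\end{itemize}
By (A1), $D$ has full row rank. Together with (A2), this gives the standard conditions under which the control and filtering Riccati equations have stabilizing solutions \cite{ZDG}.

A \emph{coherent controller} of even order $N$ is a system
\begin{equation}\label{coh}
  \rd\xi=a\xi\,\rd t+b_1\rd W+b_2\rd y,\qquad
  \rd\eta=\zeta\,\rd t+d\,\rd W,\qquad \zeta=c\xi .
\end{equation}
Here $W$ is a vacuum noise of any dimension, independent of $w$. The matrices satisfy $dd^{\rT}=I$, $dJd^{\rT}=J_2$ and, with a canonical $J_0$,
\begin{equation}\label{cohPR}
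  aJ_0+J_0a^{\rT}+b_1Jb_1^{\rT}+b_2J_yb_2^{\rT}=0,\qquad
  J_0c^{\rT}+b_1Jd^{\rT}=0 .
\end{equation}
The controller is stabilizing if $\left[\begin{smallmatrix}A&B_2c\\b_2C&a\end{smallmatrix}\right]$ is Hurwitz. In this case, $(a,b_2)$ is stabilizable and $(c,a)$ is detectable. Let $\Ec(N)$ be the infimum of (\ref{cost}) over the stabilizing controllers of order $N$, with $\inf\emptyset=+\infty$, and let
$$
  E_*:=\inf_N\Ec(N).
$$
The controllers of \cite{VP} have $N=n$ and no additional noise, that is, $d=I$. For $d=I$, the conditions (\ref{cohPR}) are solved by the Hamiltonian parameterization
\begin{equation}\label{Ham}
  a=J_0R+(b_1J_2b_1^{\rT}+b_2J_yb_2^{\rT})J_0/2,\qquad c=J_2b_1^{\rT}J_0,\qquad R=R^{\rT}.
\end{equation}

\section{Separated controllers}\label{sec:source}

A \emph{source} is a PR system driven only by a vacuum noise $W$ independent of $w$,
\begin{equation}\label{source}
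  \rd\chi=\alpha\chi\,\rd t+\beta\rd W,\qquad
  \begin{bmatrix}\rd v\\ \rd f\end{bmatrix}
  =\underbrace{\begin{bmatrix}\gamma_v\\ \gamma_f\end{bmatrix}}_{\gamma}\chi\,\rd t
  +\underbrace{\begin{bmatrix}\delta_v\\ \delta_f\end{bmatrix}}_{\delta}\rd W,
\end{equation}
where $\alpha$ is Hurwitz and
\begin{equation}\label{Xi}
  \delta J\delta^{\rT}=\Xi:=\diag(J_2,-J_y),\qquad \delta_v\delta_v^{\rT}=I .
\end{equation}
Its order is $\dim\chi$. The block $\delta_f$ may include static squeezing. We identify a source with its transfer function $G:=\delta+\gamma(sI-\alpha)^{-1}\beta$. By Lemma~\ref{lem:PR} of \ref{app:real}, the sources are exactly those $G\in\RH_\infty$ for which $GJG^*=\Xi$ and $\delta_v\delta_v^{\rT}=I$. An example of order zero is $G=\diag(I,D)$ with $J=\diag(J_2,-J_1)$.

The source is connected to the plant by
\begin{equation}\label{connect}
  \rd r=\rd y-\rd f,\qquad \rd\eta=\rd v+u\,\rd t,\qquad\text{so that}\quad \zeta=\gamma_v\chi+u .
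\end{equation}
Note that the cost charges the drift of the source as well as the signal $u$. This signal is produced from $\rd r$ by an \emph{admissible law}, that is, a strictly proper finite-dimensional linear time invariant system which internally stabilizes $(A,B_2,C)$. For $u=0$, the system with state $X:=(x,\chi)$, input $(w,W)$ and output $r$ has the matrices
$$
  \bA:=\begin{bmatrix}A&B_2\gamma_v\\0&\alpha\end{bmatrix},\quad
  \bB:=\begin{bmatrix}B_1&B_2\delta_v\\0&\beta\end{bmatrix},\quad
  \bC:=[C\ \ {-\gamma_f}],\quad \bD:=[D\ \ {-\delta_f}].
$$
They satisfy (\ref{PR}) with the commutation matrix $\diag(\Theta_x,\Theta)$, and the output commutation matrix is $J_y-J_y=0$. Hence $r$ is a self-commuting nondemolition process, the record of a continuous Bell measurement. The admissible law is therefore an ordinary classical system.

Let $\wh Q$ be the stabilizing solution of the control Riccati equation
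\begin{equation}\label{CARE}
\begin{gathered}
  A^{\rT}\wh Q+\wh QA+C_0^{\rT}C_0=\wh c^{\rT}D_0^{\rT}D_0\wh c,\\
  \wh c:=-(D_0^{\rT}D_0)^{-1}(B_2^{\rT}\wh Q+D_0^{\rT}C_0),
\end{gathered}
\end{equation}
and put $E_0:=\Tr(\wh Q(B_1B_1^{\rT}+B_2B_2^{\rT}))$. These quantities do not depend on the source. The next lemma is standard LQG theory applied to $X$.

\begin{lemma}\label{lem:kalman}
For every source $G$, the filtering Riccati equation
\begin{equation}\label{FARE}
\begin{gathered}
  \bA P+P\bA^{\rT}+\bB\bB^{\rT}=L\bD\bD^{\rT}L^{\rT},\\
  L:=(P\bC^{\rT}+\bB\bD^{\rT})(\bD\bD^{\rT})^{-1},
\end{gathered}
\end{equation}
has a stabilizing solution. With $\Lambda:=[\wh c\ \ {-\gamma_v}]$, the law
\begin{equation}\label{law}
  \rd\wh X=\Big(\bA\wh X+\begin{bmatrix}B_2\\0\end{bmatrix}u\Big)\rd t+L(\rd r-\bC\wh X\rd t),\qquad u=\Lambda\wh X,
\end{equation}
is optimal among the admissible laws, and its cost is
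\begin{equation}\label{EG}
  E(G):=E_0+\Tr(D_0\Lambda P\Lambda^{\rT}D_0^{\rT}).
\end{equation}
\end{lemma}

\begin{proof}
Since $\alpha$ is Hurwitz, $(\bA,\bB,\bC,\bD)$ inherits detectability and the row rank conditions from $(A,B_1,C,D)$. This gives $P$. The closed loop formed with (\ref{law}) is block triangular in the variables $(\wh X,X-\wh X)$, with diagonal blocks $A+B_2\wh c$, $\alpha$ and $\bA-L\bC$. Hence the law is admissible.

The cost depends only on symmetrized second moments, which coincide with those of the same equations driven by classical standard Wiener processes. Completion of squares in (\ref{CARE}), together with $\delta_v\delta_v^{\rT}=I$, gives $E=E_0+{\bf E}|D_0(\zeta-\wh cx)|^2$ for every admissible law. Here $\zeta-\wh cx=u-\Lambda X$. Since $u$ is determined by the past of $r$, the last expectation is minimized by the Kalman estimate of $\Lambda X$, whose error does not depend on the law.
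\end{proof}

A source together with (\ref{connect}) and (\ref{law}) will be called a \emph{separated controller}. Let $\Es(N)$ be the infimum of $E(G)$ over the sources of order at most $N$. Every source gives a stable closed loop, so this minimization has no closed-loop stability constraint.

\section{A separation principle}\label{sec:sep}

\begin{theorem}\label{th:sep}
Under (A1) and (A2), for every even $N\geqslant0$,
\begin{equation}\label{interlace}
  \Ec(N+n)\leqslant\Es(N)\leqslant\Ec(N).
\end{equation}
In particular,
\begin{equation}\label{Estar}
  E_*=E_0+\inf_G\Tr(D_0\Lambda P\Lambda^{\rT}D_0^{\rT}),
\end{equation}
where the infimum is over all sources.
\end{theorem}

\begin{proof}
\emph{The second inequality.} Take a stabilizing controller (\ref{coh}) of order $N$ with cost $E$. Choose a matrix $k$ such that $a+b_2k$ is Hurwitz, and put
\begin{equation}\label{g}
  g:=b_2J_y-J_0k^{\rT}.
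\end{equation}
Supplement $W$ with two independent vacuum noises: $\bar w$ with commutation matrix $-J_1$, and $(q,q')$ with commutation matrix $\left[\begin{smallmatrix}0&I_p\\-I_p&0\end{smallmatrix}\right]$. For $\epsilon>0$, consider the system (\ref{source}) driven by $(W,\bar w,q,q')$ with
\begin{equation}\label{twin}
  \left[\begin{array}{c|c}\alpha&\beta\\ \hline\gamma&\delta\end{array}\right]
  =\left[\begin{array}{c|cccc}
   a+b_2k&b_1&b_2D&\epsilon g&b_2/\epsilon\\ \hline
   c&d&0&0&0\\
   k&0&D&0&I/\epsilon
  \end{array}\right].
\end{equation}
It satisfies (\ref{Xi}). With $J'$ the commutation matrix of the enlarged noise,
\begin{align*}
  \beta J'\delta^{\rT}&=[\,b_1Jd^{\rT}\ \ \ g-b_2J_y\,]=-J_0\gamma^{\rT},\\
  \beta J'\beta^{\rT}&=b_1Jb_1^{\rT}-b_2J_yb_2^{\rT}+gb_2^{\rT}-b_2g^{\rT}\\
  &=b_1Jb_1^{\rT}+b_2J_yb_2^{\rT}-J_0k^{\rT}b_2^{\rT}-b_2kJ_0
  =-\alpha J_0-J_0\alpha^{\rT},
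\end{align*}
by (\ref{cohPR}) and (\ref{g}). Thus (\ref{twin}) is a source of order $N$, with $\Theta=J_0$. Its state equation can be written as
\begin{equation}\label{chi}
  \rd\chi=a\chi\,\rd t+b_1\rd W+b_2\rd f+\epsilon g\,\rd q .
\end{equation}
Apply the law $\rd\mu=a\mu\,\rd t+b_2\rd r$, $u=c\mu$, which is admissible because (\ref{coh}) is stabilizing. The field $f$ cancels from the equation for $\xi:=\chi+\mu$, and we obtain
$$
  \rd\xi=a\xi\,\rd t+b_1\rd W+b_2\rd y+\epsilon g\,\rd q,\qquad
  \rd\eta=c\xi\,\rd t+d\,\rd W .
$$
These are the equations (\ref{coh}) with one more independent noise, of size $\epsilon$. The cost is therefore $E+O(\epsilon^2)$. By Lemma~\ref{lem:kalman}, the law (\ref{law}) does at least as well. Letting $\epsilon\to0$ gives $\Es(N)\leqslant E$.

\emph{The first inequality.} Take a source, padded with decoupled stable states to order $N$. Split $\wh X=(\wh x,\wh\chi)$, and let $L_1$, $L_2$ be the corresponding block rows of $L$. Put $\xi:=(\wh x,\chi-\wh\chi)$ and
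$$
  a_0:=\begin{bmatrix}A+B_2\wh c&0\\0&\alpha\end{bmatrix},\quad
  \beta_0:=\begin{bmatrix}0\\ \beta\end{bmatrix},\quad
  b_2:=\begin{bmatrix}L_1\\-L_2\end{bmatrix},\quad
  h:=[C\ \ \gamma_f].
$$
The innovation in (\ref{law}) equals $\rd y-h\xi\,\rd t-\delta_f\rd W$. Hence the separated controller obeys (\ref{coh}) with
$$
  a=a_0-b_2h,\qquad b_1=\beta_0-b_2\delta_f,\qquad c=[\wh c\ \ \gamma_v],\qquad d=\delta_v .
$$
This realization has order $N+n$ and cost $E(G)$. It is stabilizing, since its closed loop is block triangular in $(\wh x,X-\wh X)$ with diagonal blocks $A+B_2\wh c$ and $\bA-L\bC$. For $\Theta_0:=\diag(0,\Theta)$, the PR conditions of the source give
$$
  a_0\Theta_0+\Theta_0a_0^{\rT}+\beta_0J\beta_0^{\rT}=0,\quad
  \Theta_0h^{\rT}+\beta_0J\delta_f^{\rT}=0,\quad
  \Theta_0c^{\rT}+\beta_0J\delta_v^{\rT}=0 .
$$
Since $\delta_fJ\delta_f^{\rT}=-J_y$ and $\delta_fJ\delta_v^{\rT}=0$, it follows that (\ref{cohPR}) holds with $\Theta_0$ in place of $J_0$.

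It remains to make the commutation matrix canonical. For small $\tau>0$, replace $\Theta_0$ by the nonsingular matrix $\Theta_0+\tau J_0$, and $b_1$ by $b_1+\tau J_0c^{\rT}dJ$. The second equation in (\ref{cohPR}) is preserved, while the first acquires an antisymmetric residual $S=O(\tau)$. By (\ref{fact}) applied to $\|S\|I-iS$, there is a real $b_3=O(\sqrt\tau)$ with $b_3Jb_3^{\rT}=-S$. Append $b_3$ to $b_1$ and zero columns to $d$. Both equations now hold, and a change of state variables turns $\Theta_0+\tau J_0$ into $J_0$. The closed-loop spectrum is unchanged, and the cost tends to $E(G)$ as $\tau\to0$.
\end{proof}

\section{Exact reproduction of a coherent controller}\label{sec:exact}

The squeezing in (\ref{twin}) is unbounded as $\epsilon\to0$. We now determine when the control field can be reproduced without this limit. In transfer function form, the controller (\ref{coh}) is $\eta=Ky+K_0W$, where
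$$
  K:=c(sI-a)^{-1}b_2,\qquad K_0:=d+c(sI-a)^{-1}b_1 .
$$
By Lemma~\ref{lem:PR},
\begin{equation}\label{KJK}
  K_0JK_0^*=J_2-KJ_yK^*=[I\ \ {-K}]\,\Xi\,[I\ \ {-K}]^* .
\end{equation}
A source $G$, used with the classical law $(a,b_2,c)$, gives $\eta=Ky+[I\ \ {-K}]GW$. By (\ref{KJK}), the two added noises always have the same commutators. We say that $G$ \emph{reproduces} the controller if they also have the same spectrum:
\begin{equation}\label{repro}
  [I\ \ {-K}]\,GG^*\,[I\ \ {-K}]^*=K_0K_0^* .
\end{equation}
The stationary Gaussian state of the process $(x,y,\eta)$ is then the same in both schemes, for every linear plant which the controller stabilizes.

\begin{theorem}\label{th:exact}
Under (A1), a stabilizing coherent controller of order $N$ is reproduced by some source if and only if
\begin{equation}\label{rank}
  \begin{bmatrix}a-i\lambda I&b_1\\c&d\end{bmatrix}\ \text{has full row rank for all real }\lambda .
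\end{equation}
For the controllers (\ref{Ham}), this condition means that
\begin{equation}\label{alpha0}
  \alpha_0:=J_0R+(b_1J_2b_1^{\rT}-b_2J_yb_2^{\rT})J_0/2
\end{equation}
has no eigenvalues on the imaginary axis. In this class, it holds outside a proper algebraic subset of the parameters $(R,b_1,b_2)$, and whenever it holds, the source can be chosen of order at most $N$.
\end{theorem}

\begin{proof}
Choose $e$ such that $a_e:=a+ec$ is Hurwitz. Multiplying $[I\ \ {-K}]$ and $K_0$ on the left by $I+c(sI-a_e)^{-1}e$ gives the stable functions
$$
  M:=[I\ \ 0]+c(sI-a_e)^{-1}[e\ \ {-b_2}],\qquad
  M_0:=d+c(sI-a_e)^{-1}(b_1+ed).
$$
Then (\ref{KJK}) becomes $M\Xi M^*=M_0JM_0^*$, and (\ref{repro}) becomes $MGG^*M^*=M_0M_0^*$. A row operation removes $e$ from the two system matrices. It shows that $M$ has full row rank on the extended imaginary axis, since $(a,b_2)$ is stabilizable, and that $M_0$ has this property if and only if (\ref{rank}) holds.

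\emph{Necessity.} Since $GJG^*=\Xi$ is nonsingular, $GG^*\succ0$. Hence (\ref{repro}) implies $M_0M_0^*\succ0$.

\emph{Sufficiency.} Put $M^+:=M^*(MM^*)^{-1}$, let $\Pi:=I-M^+M$ be the projection onto $\ker M$, and define
$$
  G_1:=M^+M_0+\Pi\,\Xi M^*(M_0M_0^*)^{-1}M_0J^{\rT}.
$$
This real rational function is bounded on the imaginary axis. It satisfies $MG_1=M_0$ and $G_1JM_0^*=\Xi M^*$. Therefore the skew-Hermitian function $S:=\Xi-G_1JG_1^*$ satisfies $SM^*=0$, so that $S=\Pi S\Pi$. For a large constant $\kappa$, the function $\Sigma:=G_1G_1^*+\kappa\Pi$ obeys
$$
  \Sigma+i\Xi=G_1(I+iJ)G_1^*+\Pi(\kappa I+iS)\Pi\succcurlyeq0,\qquad M\Sigma M^*=M_0M_0^* .
$$
Lemma~\ref{lem:real} provides $G\in\RH_\infty$ with $GG^*=\Sigma$ and $GJG^*=\Xi$. Evaluating $M\Sigma M^*=M_0M_0^*$ at infinity gives $\delta_v\delta_v^{\rT}=I$. Thus $G$ is a source which reproduces the controller.

\emph{The class (\ref{Ham}).} For $d=I$, condition (\ref{rank}) says that $a-b_1c=-J_0\alpha_0^{\rT}J_0^{-1}$ has no imaginary eigenvalues. Take $k:=-J_yb_2^{\rT}J_0$ in (\ref{twin}). Then $g=0$ and $\alpha=\alpha_0$, and the noises $q,q'$ can be deleted without affecting (\ref{PR}) or (\ref{Xi}). The resulting, possibly unstable, transfer function $G_0$ satisfies $G_0JG_0^*=\Xi$ and, by (\ref{chi}), $[I\ \ {-K}]G_0=[K_0\ \ 0]$. Under (\ref{rank}), the function $\Sigma:=G_0G_0^*$ has no imaginary poles, has McMillan degree at most $2N$, and satisfies $\Sigma+i\Xi\succcurlyeq0$. Lemma~\ref{lem:real} now gives a reproducing source of order at most $N$.

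Finally, an imaginary eigenvalue of $\alpha_0$ makes $\det(\alpha_0\otimes I+I\otimes\alpha_0)$ vanish. This polynomial in $(R,b_1,b_2)$ is not identically zero. Indeed, let $b_2=0$, let $b_1$ be zero except for $I_2$ in its top left corner, and let $R=T\otimes I_2$, with $T$ the adjacency matrix of a path. Then $\alpha_0=T\otimes\bJ-\diag(I_2,0)/2$. This matrix is Hurwitz, because $T\otimes\bJ$ is antisymmetric and observable from the first two coordinates.
\end{proof}

The matrix (\ref{alpha0}) differs from $a$ in (\ref{Ham}) by one sign. If it is Hurwitz, then $G_0$ itself is a source. It is the oscillator of the coherent controller, with the same Hamiltonian and with the coupling at its sensing port conjugated, as in the one-mode scheme of \cite{HVAH}. In this case, $\zeta$ and the cost are reproduced too. In general, (\ref{repro}) fixes the field $\eta$ but not its decomposition into drift and noise, on which (\ref{cost}) also depends. This is why Theorem~\ref{th:sep} uses (\ref{twin}).

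\section{Two unbounded gaps}\label{sec:gaps}

Following the separability criterion for Gaussian states \cite{WW}, we call a source \emph{unentangled} if, at every frequency, $GG^*\succcurlyeq\diag(\Sigma_v,\Sigma_f)$ for some Hermitian $\Sigma_v\succcurlyeq\pm iJ_2$ and $\Sigma_f\succcurlyeq\pm iJ_y$. This allows arbitrary frequency-dependent squeezing of each of the two fields.

\begin{theorem}\label{th:gaps}
For every $\epsilon>0$, there are two problems with $n=2$, satisfying (A1) and (A2), such that:
\begin{itemize}
\item[(a)] in the first, $\Es(2)\leqslant8\epsilon$, whereas $\Ec(2)\geqslant3$;
\item[(b)] in the second, $\Ec(2)\leqslant\epsilon$, whereas $E(G)\geqslant2$ for every unentangled source $G$ of any order.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m_1=4$ and $m_2=p=2$. Let $(T_1,T_2)$ be $(\diag(1,-1),I)$ in case (a) and $(I,\diag(1,-1))$ in case (b). With positive parameters $\lambda_1,\lambda_2,\rho,\theta,\tau$, take
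\begin{gather*}
  A=-\diag(\lambda_1,\lambda_2),\qquad B_2=I,\qquad C=0,\\
  B_1=-[T_1\sinh\theta\ \ T_2\cosh\theta],\qquad D=[T_1\cosh\theta\ \ T_2\sinh\theta],\\
  C_0=\begin{bmatrix}C_1\\0\end{bmatrix},\qquad D_0=\begin{bmatrix}0\\ \tau I\end{bmatrix},\qquad
  C_1:=\diag\big(\sqrt{2\lambda_1/\rho},\sqrt{2\lambda_2\rho}\big).
\end{gather*}
Then $B_1J_1D^{\rT}=0$, and $J_y=-\bJ$ in case (a), $J_y=\bJ$ in case (b). Since $A$ is Hurwitz, (A1) and (A2) hold. The function $F:=C_1(sI-A)^{-1}$ satisfies
$$
  \frac1{2\pi}\int F^*F\,\rd\lambda=\diag(1/\rho,\rho)=:\Upsilon,\qquad
  \|F(B_1+D)\|_2^2=2{\rm e}^{-2\theta}\Tr\,\Upsilon .
$$
If $\eta=Ky+K_0W$, then
\begin{equation}\label{excost}
  E=\|F(B_1+KD)\|_2^2+\|FK_0\|_2^2+\tau^2{\bf E}(\zeta^{\rT}\zeta).
\end{equation}
For a source with a law $K$, this holds with $K_0=[I\ \ {-K}]G$.

\emph{(a) Lower bound.} Fix $F$. We claim that $\Ec(2)\geqslant3$ for all large $\theta$, uniformly in $\tau$. Otherwise, there is a sequence of stabilizing controllers of order two, with $\theta\to\infty$, for which the first two terms of (\ref{excost}) sum to less than $3$. Since
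$$
  (B_1+KD)(B_1+KD)^*\succcurlyeq\cosh2\theta\,(K-I\tanh2\theta)(K-I\tanh2\theta)^*,
$$
we have $\|F(K-I)\|_2\to0$. Along a subsequence, $K\to I$ almost everywhere on the imaginary axis. In particular, the $(2\times2)$-matrix $b_2$ is eventually nonsingular, and hence
$$
  K_0=KH+(I-K)d,\qquad H:=d+b_2^{-1}b_1 ,
$$
with a constant matrix $H$. Thus $\|FKH\|_2$ is bounded. Put $S:=HH^{\rT}$. If $\Tr\,S$ were unbounded, Fatou's lemma, applied along a subsequence on which $\Tr\,S\to\infty$ and $S/\Tr\,S$ converges, would give $\liminf\|FKH\|_2^2/\Tr\,S>0$, a contradiction. We may therefore assume that $S\to S_\infty$, so that $K_0K_0^*\to S_\infty$ almost everywhere.

By (\ref{KJK}), $K_0K_0^*\succcurlyeq i(\bJ+K\bJ K^*)$. Hence $S_\infty\succcurlyeq2i\bJ$ and $\det S_\infty\geqslant4$. Fatou's lemma gives
$$
  \liminf\|FK_0\|_2^2\geqslant\Tr(\Upsilon S_\infty)\geqslant2\sqrt{\det S_\infty}\geqslant4 .
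$$
This contradiction proves the claim.

\emph{(a) Upper bound.} Let $\rho=\epsilon$, and take the source of order two
$$
  G=\frac1{\sqrt2}\begin{bmatrix}G_0&I\\-G_0&I\end{bmatrix},\qquad
  G_0:=\diag\Big(\frac{s-\epsilon}{s+1},\frac{s-1}{s+\epsilon}\Big),
$$
for which $G_0\bJ G_0^*=\bJ$. Up to constant factors, the diagonal entries of $F^*F$ are Poisson kernels. Hence, as $\lambda_1\to0$ and $\lambda_2\to\infty$, we have $\|FG_0\|_2^2\to\epsilon^2/\rho+\rho=2\epsilon$. Fix $\lambda_1,\lambda_2$ so that $\|FG_0\|_2^2\leqslant3\epsilon$. With the law $K=\kappa I/(s+\kappa)$ and $\kappa\to\infty$, the sum of the first two terms of (\ref{excost}) tends to $2{\rm e}^{-2\theta}\Tr\,\Upsilon+2\|FG_0\|_2^2$. Choose $\theta$ so large that this is at most $7\epsilon$ and the lower bound applies. Then choose $\kappa$ large, and finally $\tau$ small, to obtain $E\leqslant8\epsilon$.

\emph{(b)} Let $\lambda_1=\lambda_2=\rho=1$. The coherent controller with $a=-\kappa I$, $c=b_2=-b_1=\sqrt\kappa I$ and $d=I$ has $K=\kappa I/(s+\kappa)$ and $K_0=sI/(s+\kappa)$. Choosing $\theta$, $\kappa$ and $\tau$ in the same order makes its cost at most $\epsilon$. For an unentangled source and any law $K$, we have $K_0K_0^*\succcurlyeq\Sigma_v\succcurlyeq\pm i\bJ$. Hence $\Tr(K_0K_0^*)\geqslant2$ at every frequency, and $E\geqslant\|FK_0\|_2^2\geqslant2$.
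\end{proof}

Sources of order zero are unentangled, because (\ref{Xi}) implies $\delta_vJ=J_2\delta_v$ and hence $\delta_v\delta_f^{\rT}=0$. The two examples therefore show that, for $N=n=2$, neither inequality in (\ref{interlace}) remains true if the order on its left-hand side is lowered, even up to a constant factor.

\section{A condition for global optimality}\label{sec:global}

The law is classical, so its Youla parameterization \cite{ZDG} is free of realizability constraints. Fix $L_0$ such that $A_0:=A-L_0C$ is Hurwitz. The transfer functions of the admissible laws are exactly those of
$$
  \rd x_o=(Ax_o+B_2u)\rd t+L_0\rd\nu,\quad \rd\nu=\rd r-Cx_o\rd t,\quad u=\wh cx_o+Q\dot\nu,
$$
with $Q\in\RH_2$. Define stable functions, with block columns corresponding to $w$ and $(v,f)$, by
\begin{equation}\label{UY}
  \begin{bmatrix}U_w&U\\Y_w&Y\end{bmatrix}
  :=\begin{bmatrix}0&I&0\\D&0&-I\end{bmatrix}
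  +\begin{bmatrix}-\wh c\\C\end{bmatrix}(sI-A_0)^{-1}[B_1-L_0D\ \ B_2\ \ L_0].
\end{equation}
Expressing $\zeta-\wh cx$ and $\nu$ through the error $x-x_o$ gives the cost of the pair $(Q,G)$ as
\begin{equation}\label{EQG}
  E(Q,G)=E_0+\|D_0(U_w+QY_w)\|_2^2+\|D_0((U+QY)G-\delta_v)\|_2^2 .
\end{equation}
The parameter $Q_G$ of the Kalman law (\ref{law}) minimizes $E(\cdot,G)$.

Two properties of (\ref{UY}) will be needed. First, $\left[\begin{smallmatrix}U\\Y\end{smallmatrix}\right]$ has an inverse with the Hurwitz dynamics matrix $A+B_2\wh c$. The first block column $V\in\RH_\infty$ of this inverse satisfies
\begin{equation}\label{V}
  UV=I,\qquad YV=0 .
\end{equation}
Second, by (A1), the realization of $[Y_w\ \ Y]$ satisfies (\ref{PR}) with $\Theta_x$ and the input commutation matrix $\diag(J_1,\Xi)$. Lemma~\ref{lem:PR} then gives
\begin{equation}\label{YJY}
  Y_wJ_1Y_w^*+Y\Xi Y^*=0,
\end{equation}
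which says that the innovation is classical.

The next lemma combines two controllers while keeping the classical law fixed. Physically, the two sources are mixed on a beam splitter, a device familiar from Gaussian extremality arguments \cite{WGC}, and the unused output drives a replica of the plant inside the new source.

\begin{lemma}\label{lem:mix}
Let $Q,Q'\in\RH_2$, let $G,G'$ be sources, and let $t>0$. Put $H:=Q'-Q$ and $T:=VHY$. Then
\begin{equation}\label{Gt}
  G^t:=\Big[\ \tfrac1{\sqrt{1+t}}(I-tT)G\quad \sqrt{\tfrac t{1+t}}\,(I+T)G'\quad \sqrt t\,VHY_w\ \Big],
\end{equation}
driven by the noises of $G$ and $G'$ and by an independent copy of $w$, is a source, and
\begin{equation}\label{mix}
  (1+t)E(Q,G^t)=E(Q-tH,G)+tE(Q',G').
\end{equation}
\end{lemma}

\begin{proof}
The first two blocks of (\ref{Gt}) contribute
$$
  \frac{(I-tT)\Xi(I-tT)^*+t(I+T)\Xi(I+T)^*}{1+t}=\Xi+tT\Xi T^*
$$
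to $G^tJ(G^t)^*$. By (\ref{YJY}), the third contributes $-tT\Xi T^*$. Since $H$ is strictly proper, the upper block of $G^t(\infty)$ is $[\delta_v\ \ \sqrt t\,\delta_v'\ \ 0]/\sqrt{1+t}$, which has orthonormal rows. Thus $G^t$ is a source.

By (\ref{V}), $(U+QY)V=I$. Hence $(U+QY)G^t$ has the blocks
$$
  \tfrac1{\sqrt{1+t}}(U+(Q-tH)Y)G,\qquad \sqrt{\tfrac t{1+t}}\,(U+Q'Y)G',\qquad \sqrt t\,HY_w .
$$
Substitute these into (\ref{EQG}) and use the identity
$$
  (1+t)(\|Z_1\|_2^2+t\|Z_2\|_2^2)=\|Z_1-tZ_2\|_2^2+t\|Z_1+Z_2\|_2^2
$$
with $Z_1:=D_0(U_w+QY_w)$ and $Z_2:=D_0HY_w$. This gives (\ref{mix}).
\end{proof}

Let $\Delta(G):=E(G)-\inf_{G'}E(Q_G,G')\geqslant0$ be the improvement available from changing the source alone, over all orders, with the classical law held fixed.

\begin{theorem}\label{th:global}
Under (A1) and (A2), for every source $G$ and every pair $(Q',G')$,
\begin{equation}\label{bound}
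  E(G)\leqslant E(Q',G')+\Delta(G)+2\sqrt{\Delta(G)\,\ell},\qquad \ell:=E(Q',G)-E(G).
\end{equation}
Consequently, $E(G)=E_*$ if and only if $\Delta(G)=0$.
\end{theorem}

\begin{proof}
Put $Q:=Q_G$ and $H:=Q'-Q$. Since $Q$ minimizes the quadratic function $E(\cdot,G)$,
\begin{equation}\label{ell}
  E(Q-tH,G)=E(G)+t^2\ell,\qquad \ell=\|D_0H[Y_w\ \ YG]\|_2^2 .
\end{equation}
Lemma~\ref{lem:mix} gives $(1+t)(E(G)-\Delta(G))\leqslant E(G)+t^2\ell+tE(Q',G')$, that is,
$$
  E(G)\leqslant E(Q',G')+\Delta(G)+\Delta(G)/t+t\ell .
$$
Minimizing over $t>0$ proves (\ref{bound}). The last assertion follows because, by Theorem~\ref{th:sep}, $E_*$ is the infimum of $E(Q',G')$ over all pairs.
\end{proof}

This is a person-by-person optimality principle of the kind known for convex teams \cite{R}. It holds here although $Q$ and $G$ enter (\ref{EQG}) through their product and $G$ is subject to a quadratic equality constraint.

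\section{A globally convergent scheme}\label{sec:scheme}

Define the power of a source by $\cP(G):=\|\delta\|^2+\|G-\delta\|_2^2\geqslant m_2$. For a monic Hurwitz polynomial $\psi$, let $\cG(\psi)$ be the set of sources $G$ for which $\psi G$ is a polynomial matrix. Put $\varphi(s):=\det(sI-A_0)\det(sI-A-B_2\wh c)$. Starting from any source $G_1\in\cG(\psi_1)$, repeat the following steps for $k=1,2,\ldots$
\begin{itemize}
\item[1.] \emph{Filter step.} Solve (\ref{FARE}) for the source $G_k$, and put $Q_k:=Q_{G_k}$. With $\varphi_k$ the least common denominator of the entries of $Q_k$, set $\psi_{k+1}:=\psi_k\varphi_k\varphi\,(s+1)^k$.
\item[2.] \emph{Source step.} Let $G_{k+1}$ minimize $E(Q_k,G)+\cP(G)/(k+1)$ over $G\in\cG(\psi_{k+1})$.
\end{itemize}

The source step is a finite semidefinite program. To see this, write $G=\sum_j\Gamma_js^j/\psi_{k+1}$, stack the real matrices $\Gamma_j$ into a block column $\Gamma$, and put $\Omega:=\Gamma(I+iJ)\Gamma^{\rT}$. Since the noise dimension is free, (\ref{fact}) shows that $\Omega$ ranges over all positive semi-definite Hermitian matrices of its order. The constraints $GJG^*=\Xi$ and $\delta_v\delta_v^{\rT}=I$ are finitely many linear equations for $\Omega$, and the objective is affine in $\Omega$. The program is feasible because $G_k\in\cG(\psi_{k+1})$. Its minimum is attained because $\cP(G)$ dominates a positive multiple of $\Tr\,\Omega$.

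\begin{theorem}\label{th:conv}
Under (A1) and (A2), for every initial source, all iterates of the scheme are stabilizing separated controllers, and $E(G_k)\to E_*$.
\end{theorem}

\begin{proof}
Stability follows from Lemma~\ref{lem:kalman}. Put $E_k:=E(G_k)$, $\cP_k:=\cP(G_k)$, $\cF_k:=E_k+\cP_k/k$ and $t:=1/(k+1)$. The two steps give
\begin{equation}\label{step}
  \cF_{k+1}\leqslant E(Q_k,G)+t\cP(G)\qquad\text{for all }G\in\cG(\psi_{k+1}).
\end{equation}
The choice $G=G_k$ shows that $\cF_k$ decreases:
\begin{equation}\label{decr}
  \cF_k-\cF_{k+1}\geqslant t\cP_k/k\geqslant t^2\cP_k .
\end{equation}

Fix a pair $(Q',G')$ whose only pole is $s=-1$, and let $E'$ be its cost. Constants $\kappa_j$ below may depend on this pair, but not on $k$. Let $H$, $T$ and $G^t$ be as in Lemma~\ref{lem:mix} for $(Q_k,G_k)$ and $(Q',G')$. By the definition of $\psi_{k+1}$, we have $G^t\in\cG(\psi_{k+1})$ for all large $k$.

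We first estimate $\cP(G^t)$. By (A2), $Y_wY_w^*$ is uniformly positive definite on the imaginary axis. Since $E_k\leqslant\cF_1$ and $D_0$ has full column rank, (\ref{EQG}) shows that $\|Q_k\|_2$ is bounded. Hence so are $\|TG'\|_2$ and $\|VHY_w\|_2$. Next, for any source $G$,
$$
  (U+Q'Y)G-\delta_v=(U+Q'Y)(G-\delta)+(U+Q'Y-[I\ \ 0])\delta,
$$
where $U+Q'Y-[I\ \ 0]\in\RH_2$. Thus $\ell_k:=E(Q',G_k)-E_k\leqslant\kappa_1\cP_k$. By (\ref{ell}), it follows that $\|TG_k\|_2^2\leqslant\kappa_2\cP_k$. Inserting these bounds into (\ref{Gt}) yields
$$
  \cP(G^t)\leqslant(1+\kappa_3t)\cP_k .
$$

Now take $G=G^t$ in (\ref{step}), and use (\ref{mix}) and (\ref{ell}):
\begin{align*}
  \cF_{k+1}&\leqslant\frac{E_k+t^2\ell_k+tE'}{1+t}+t(1+\kappa_3t)\cP_k\\
  &\leqslant\cF_k-\frac{E_k-E'}{k+2}+(\kappa_1+\kappa_3)t^2\cP_k .
\end{align*}
In combination with (\ref{decr}), this gives, for all large $k$,
$$
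  \frac{\cF_k-E'}{k+2}\leqslant(2+\kappa_1+\kappa_3)(\cF_k-\cF_{k+1}).
$$
The right-hand side is summable, whereas the harmonic series diverges. Therefore $\lim\cF_k\leqslant E'$. By Theorem~\ref{th:sep} and Lemma~\ref{lem:dense} of \ref{app:dense}, $E'$ can be made arbitrarily close to $E_*$. Since $E_*\leqslant E_k\leqslant\cF_k$, the result follows.
\end{proof}

The second part of the proof of Theorem~\ref{th:sep} converts each iterate into a stabilizing coherent controller with an arbitrarily small loss. The scheme thus also produces a minimizing sequence for the CQLQG problem of unrestricted order.

\section{Conclusion}

For regular physically realizable plants, the LQG performance of any linear coherent controller can be approached by a Kalman filter and the classical state-feedback gain, acting on a Bell measurement record, with an autonomous source of the same order. The advantage of coherent feedback over standard measurement-based control can therefore be recovered without an unmeasured loop, by preparing suitable entangled fields in advance. We have identified the controllers for which the control field is reproduced exactly with finite squeezing. We have also shown that, at unrestricted order, designing the source and the filter in turn reaches the global infimum.

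The results assume ideal detectors and lossless connections. We do not claim that $E_*$ is attained at a finite order, and we give no useful bound on the orders generated by the scheme. Global optimization at a fixed order, whether of a source or of a coherent controller, is not addressed.

\appendix

\section{Realization of quantum spectra}\label{app:real}

The first lemma is the known frequency-domain form of physical realizability; see \cite{SP}. We include a proof because $\Theta$ may be singular here.

\begin{lemma}\label{lem:PR}
Let $J$ be any real antisymmetric matrix. If (\ref{PR}) holds, then $G:=\delta+\gamma(sI-\alpha)^{-1}\beta$ satisfies $GJG^*=\delta J\delta^{\rT}$. Conversely, if $G\in\RH_\infty$ and $GJG^*$ is constant, then every minimal realization of $G$ satisfies (\ref{PR}).
\end{lemma}

\begin{proof}
If an antisymmetric $\Theta$ solves the first equation in (\ref{PR}), then $\beta J\beta^{\rT}=(sI-\alpha)\Theta+\Theta(sI-\alpha)^*$. Hence
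$$
  GJG^*=\delta J\delta^{\rT}+Z-Z^*,\qquad Z:=\gamma(sI-\alpha)^{-1}(\Theta\gamma^{\rT}+\beta J\delta^{\rT}).
$$
This proves the first assertion. For the converse, such a $\Theta$ exists because $\alpha$ is Hurwitz. The strictly proper functions $Z$ and $Z^*$ have no common poles, so $Z=0$. Observability then gives the second equation in (\ref{PR}).
\end{proof}

\begin{lemma}\label{lem:real}
Let $\Sigma=\Sigma^*$ be a proper real rational matrix of McMillan degree at most $2N$, without imaginary poles, such that $\Sigma+i\Xi\succcurlyeq0$. Then there is a $G\in\RH_\infty$ of degree at most $N$ with $GG^*=\Sigma$ and $GJG^*=\Xi$.
\end{lemma}

\begin{proof}
By partial fractions, $\Sigma=\Sigma(\infty)+Z+Z^*$, where $Z=\gamma(sI-\alpha)^{-1}h$ is a real, stable and minimal realization of order at most $N$. By the complex Kalman--Yakubovich--Popov lemma \cite{Yak}, the inequality $\Sigma+i\Xi\succcurlyeq0$ is equivalent to the existence of a Hermitian matrix $S$ with
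$$
  \Omega:=\begin{bmatrix}-\alpha S-S\alpha^{\rT}&h-S\gamma^{\rT}\\h^{\rT}-\gamma S&\Sigma(\infty)+i\Xi\end{bmatrix}\succcurlyeq0 .
$$
Factor $\Omega$ as in (\ref{fact}), with the real factor $\left[\begin{smallmatrix}\beta\\ \delta\end{smallmatrix}\right]$, and put $G:=\delta+\gamma(sI-\alpha)^{-1}\beta$. Multiplying $\Omega$ by $[\gamma(sI-\alpha)^{-1}\ \ I]$ on the left and by its adjoint on the right cancels $S$ and gives $G(I+iJ)G^*=\Sigma+i\Xi$. Complex conjugation, followed by $\lambda\mapsto-\lambda$, gives $G(I-iJ)G^*=\Sigma-i\Xi$. The sum and difference of these identities prove the lemma.
\end{proof}

\section{Approximation of sources}\label{app:dense}

\begin{lemma}\label{lem:dense}
For every $Q\in\RH_2$ and every source $G$, there are pairs $(Q',G')$, with $s=-1$ as their only pole, whose cost is arbitrarily close to $E(Q,G)$.
\end{lemma}

\begin{proof}
Every function in $\RH_\infty$ is a uniform limit, on the imaginary axis, of real polynomials in $z:=(s-1)/(s+1)$. Apply this to $(s+1)^2(G-\delta-\gamma\beta/(s+1))$. For every $\tau>0$, we obtain a real polynomial $\wh G$ in $z$ such that both $\wh G-G$ and $S:=\Xi-\wh GJ\wh G^*$ have norm at most $\tau/(1+\lambda^2)$ at $s=i\lambda$.

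The function $\tau I/(1+\lambda^2)+iS$ is a positive semi-definite trigonometric polynomial on $|z|=1$. By the matrix Fej\'er--Riesz theorem \cite{RR}, it is the product of a matrix polynomial in $z$ and its pointwise adjoint. Write this polynomial as $\Gamma_1+i\Gamma_2$, where $\Gamma_1$ and $\Gamma_2$ have real coefficients, and put $\Gamma:=[\Gamma_1\ \ \Gamma_2]$. As in (\ref{fact}) and the proof of Lemma~\ref{lem:real},
$$
  \Gamma J\Gamma^*=S,\qquad \Gamma\Gamma^*=\tau I/(1+\lambda^2).
$$
Hence $G':=[\wh G\ \ \Gamma]$ is a source, and (\ref{EQG}) shows that $E(Q,G')\to E(Q,G)$ as $\tau\to0$. Finally, approximate $(s+1)Q$ uniformly by real polynomials in $z$ to obtain $Q'$.
\end{proof}

\end{document}
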